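# Excess Mass Asymptotics From a Single Partition Inequality

Claude

*Autonomous unpublished manuscript*

We give short proofs of the two limit theorems of Müller and Sawitzki (1991) for excess mass estimates on the line. The first is the Brownian bridge limit of the excess mass process, for a density without flat parts whose level sets have no more components than the estimate allows. The second gives the rates of the excess difference statistic, for a continuously differentiable unimodal density with a nondegenerate mode, no other critical point inside its support, and a derivative that is monotone near both ends of the support. All upper bounds come from one elementary finite-sample inequality, applied to three partitions of the line. The argument needs no strong approximation, chaining, or consistency of the empirical clusters. Under the conditions of the second theorem it gives the rate $n^{-3/5}$ without a logarithmic factor.

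KEY WORDS: Dip test; Kiefer–Wolfowitz theorem; Level set; Multimodality.

## 1. INTRODUCTION

We study the error made by an excess mass estimate in having to search for the level set of the density. Müller and Sawitzki (1991) proved two theorems that depend on this error. Their Theorem 1 identifies the limit of the excess mass process. Their Theorem 2 gives the order of the test statistic under unimodality. We prove both in full.

The idea is to cut the line into cells so large that, on each, the density is at $L^1$ distance at least $\delta$ from every level under consideration. Suppose that the sampling fluctuation within each cell is at most $\delta$. Then nothing is gained by adding a whole cell to the level set or by removing one. Gains can come only from the few cells in which an interval ends, so the search is worth at most a fixed multiple of $\delta$.

The original proof of Theorem 1 rests on uniform consistency of the empirical clusters and asymptotic equicontinuity. That of Theorem 2 uses a splitting property of the clusters, the embedding of Komlós, Major, and Tusnády (1975), and Lévy's modulus of continuity. It distinguishes four ranges of levels, one of which is presented in outline. Polonik (1995) treated general classes of sets by empirical process theory, and the comparison of a set with the level set in (6) below is a basic tool of that work. Cheng and Hall (1998a) obtained the limit law of the test statistic, normalized by $n^{3/5}$. Thus the absence of a logarithm from our rate is not a new fact, and we do not derive their limit law.

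The closest earlier method is that of Kiefer and Wolfowitz (1976), who compared the empirical distribution function with its concave majorant by interpolating over cells of equal probability. Both the use of a partition and the role of the ratio $|f'|/f^2$ are taken from them. Balabdaoui and Wellner (2007) gave a modern version of that proof, and Fang (2019) extended it to unbounded support. Cheng and Hall (1998b) developed a version of the result for unimodal distributions in connection with the dip test of Hartigan and Hartigan (1985). Here we compare directly with the level set, so there is no majorant to construct and no interpolation error to bound. We also let the cells shrink away from the mode, which removes the logarithm at no extra cost.

Section 2 fixes the notation. Section 3 states the theorems and derives the partition inequality. The Appendix completes the proofs. The only results quoted are Doob's maximal inequality, Lindeberg's central limit theorem, and, for Theorem 1 alone, Donsker's theorem.

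## 2. EXCESS MASS ESTIMATES AND THEIR REMAINDER

Let $F$ be a distribution on the line with bounded continuous density $f$ and quantile function $Q$. Let $F_n$ be the empirical distribution of independent observations $X_1,\dots,X_n$ from $F$. For $\lambda\ge0$ put

$$H_\lambda=F-\lambda\,\mathrm{Leb},\qquad H_{n,\lambda}=F_n-\lambda\,\mathrm{Leb},\qquad \nu_n=F_n-F,$$

with $0\cdot\infty=0$. The level set is $\Gamma(\lambda)=\{f\ge\lambda\}$, and the excess mass is

$$\mathbf E(\lambda)=\int(f-\lambda)^+\,dx=H_\lambda(\Gamma(\lambda)).$$

Its estimate is

$$\mathbf E_{n,M}(\lambda)=\sup\{H_{n,\lambda}(A): A\text{ a union of at most }M\text{ intervals}\}.$$

It suffices to use closed intervals with endpoints among the observations. Hence $\mathbf E_{n,M}$ is a maximum of finitely many linear functions and is eventually constant. Both $\mathbf E$ and $\mathbf E_{n,M}$ are therefore continuous on $[0,\infty]$. The test for multimodality uses

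$$\mathbf D_{n,M}(\lambda)=\mathbf E_{n,M}(\lambda)-\mathbf E_{n,1}(\lambda),\qquad \Delta_{n,M}=\sup_{\lambda\ge0}\mathbf D_{n,M}(\lambda).$$

We work with the *remainder*

$$R_{n,M}(\lambda)=\mathbf E_{n,M}(\lambda)-H_{n,\lambda}(\Gamma(\lambda))=\mathbf E_{n,M}(\lambda)-\mathbf E(\lambda)-\nu_n(\Gamma(\lambda)).\tag{1}$$

It is nonnegative if $\Gamma(\lambda)$ is a union of at most $M$ intervals. If $f$ is unimodal, then $R_{n,1}\ge0$, and so

$$0\le\mathbf D_{n,M}(\lambda)\le R_{n,M}(\lambda).\tag{2}$$

## 3. ASYMPTOTICS OF THE ESTIMATES

The first theorem requires the following condition:

$$\text{for every }\lambda>0,\ \ \Gamma(\lambda)\text{ is a union of at most }M\text{ intervals and }F[f=\lambda]=0.\tag{3}$$

Müller and Sawitzki assume that, for every $\lambda>0$, the function $x\mapsto F(x)-\lambda x$ has exactly $2m_\lambda$ local extrema, with $m_\lambda\le M$. Remark A.1 checks that this implies (3).

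**Theorem 1.** *Assume (3), and let $0<\Lambda\le\infty$. Then $\sqrt n(\mathbf E_{n,M}-\mathbf E)$ converges in distribution in $C[0,\Lambda]$ to $\lambda\mapsto B(a_\lambda)$, where $B$ is a standard Brownian bridge and $a_\lambda=F[f\ge\lambda]$. For each $N\ge M$, $\sqrt n\,\sup_\lambda(\mathbf E_{n,N}(\lambda)-\mathbf E_{n,M}(\lambda))\to0$ in probability.*

**Theorem 2.** *Let $M\ge2$. Suppose that $\{f>0\}$ is an interval $(\alpha,\beta)$, possibly unbounded, and that*

*(i) $f'$ is continuous on $(\alpha,\beta)$, vanishes there only at $x_0$, and is monotone near $\alpha$ and near $\beta$;*

*(ii) $f''(x_0)$ exists and is negative.*

*Write $\lambda_0=f(x_0)$. Then*

*(a) $\mathbf D_{n,M}(\lambda_0)$ has exact order $n^{-3/5}$, that is, $n^{3/5}\mathbf D_{n,M}(\lambda_0)$ is bounded and bounded away from zero in probability;*

*(b) for every $\epsilon>0$, $\sup_{0\le\lambda\le\lambda_0-\epsilon}\mathbf D_{n,M}(\lambda)=O_P(n^{-2/3}\log^{2/3}n)$;*

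*(c) $\Delta_{n,M}=O_P(n^{-3/5})$.*

The original hypotheses imply these. In particular they make $\{f>0\}$ an interval, since each of its components must contain a zero of $f'$. The original bounds on $f''$ and $f'''$ near $x_0$ are not needed, and (c) is stated there with an additional factor $\log^{3/5}n$. The "tails" in which $f'$ is assumed monotone are understood as the two ends of the support. Remark A.2 shows that the original theorem would be false if nothing were required at a finite end.

The upper bounds in both theorems are cases of one finite-sample result. For an interval $J$, let

$$W_n(J)=\sup\{|\nu_n(I)|: I\subset J\text{ an interval}\}.$$

We use a standard bound for this quantity (compare Shorack and Wellner 1986, chap. 11). Its short proof is included in the Appendix.

**Lemma 1.** *If $F(J)\le p$ and $0<\delta\le p\le1/2$, then $\Pr[W_n(J)>\delta]\le2\exp(-n\delta^2/(64p))$.*

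**Proposition 1.** *Partition the line into consecutive intervals $J_1,\dots,J_k$, called cells. Suppose that $F(J_j)\le p_j$ and $0<\delta\le p_j\le1/2$ for all $j$. Let $L$ be a set of levels $\lambda$ for which $\Gamma(\lambda)$ is a union of at most $M$ intervals and*

$$\int_{J_j}|f-\lambda|\,dx\ge\delta\qquad(1<j<k).\tag{4}$$

*Then*

$$\Pr\Big[\sup_{\lambda\in L}R_{n,M}(\lambda)>8M\delta\Big]\le2\sum_{j=1}^k\exp\Big(-\frac{n\delta^2}{64p_j}\Big).$$

*Proof.* By Lemma 1 it suffices to show that $R_{n,M}(\lambda)\le8M\delta$ for all $\lambda\in L$ whenever $W_n(J_j)\le\delta$ for all $j$. Since $R_{n,M}(0)=0$, take $\lambda>0$.

An interval $I$ meets a run of consecutive cells. The first and last cells of the run contribute at most $\delta$ each to $|\nu_n(I)|$. Every other cell $J_j$ of the run lies in $I$ and has $1<j<k$, so $|\nu_n(J_j)|\le\delta\le\int_{J_j}|f-\lambda|$. Therefore

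$$|\nu_n(I)|\le2\delta+\int_I|f-\lambda|\,dx\qquad\text{for every interval }I.\tag{5}$$

Now let $A$ be a union of at most $M$ bounded intervals, and write $\Gamma=\Gamma(\lambda)$. Since $f\ge\lambda$ on $\Gamma$ and $f<\lambda$ elsewhere,

$$H_{n,\lambda}(A)-H_{n,\lambda}(\Gamma)=\nu_n(A\setminus\Gamma)-\nu_n(\Gamma\setminus A)-\int_{A\triangle\Gamma}|f-\lambda|\,dx.\tag{6}$$

Removing an interval from a set adds at most one component. Hence $A\setminus\Gamma$ and $\Gamma\setminus A$ each consist of at most $2M$ disjoint intervals. Apply (5) to each of these. The integrals cancel, and (6) is at most $8M\delta$. Taking the supremum over $A$ completes the proof. ∎

It remains to choose the cells. Theorem 1 uses a fixed number of cells of equal mass. Theorem 2(b) uses cells of equal mass of order $(n^{-1}\log n)^{1/3}$. In Theorem 2(c), the $j$th cell from the mode has mass at most of order $n^{-1/5}j^{-1/3}$.

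## APPENDIX: PROOFS

**Proof of Lemma 1.** Write $X_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$. The preimage under $Q$ of an interval $I$ is an interval of length $F(I)$. After a shift modulo 1 we may thus assume that the sample is uniform and $J\subset[0,p]$.

Let $N(t)$ count the observations in $[0,t]$. Given the past up to time $s<t$, the variable $n-N(t)$ is binomial with parameters $n-N(s)$ and $(1-t)/(1-s)$. Hence

$$Z(t)=n-\frac{n-N(t)}{1-t}=\frac{N(t)-nt}{1-t}$$

is a martingale, and $nW_n(J)\le2\sup_{t\le p}|Z(t)|$.

Put $\theta=\delta/(16p)$ and $z=\pm\theta/(1-p)$, so that $|z|\le2\theta<1$. The binomial moment generating function gives

$$E\,e^{\pm\theta Z(p)}\le\exp\{np(e^z-1-z)\}\le\exp(npz^2)\le\exp(4np\theta^2).$$

Doob's inequality states that $\Pr[\sup_{t\le p}S(t)>a]\le E\,S(p)/a$ for a nonnegative right-continuous submartingale $S$. Applied to $e^{\pm\theta Z}$, it yields

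$$\Pr[W_n(J)>\delta]\le2\exp(4np\theta^2-n\theta\delta/2)=2\exp(-n\delta^2/(64p)).\qquad∎$$

**Proof of Theorem 1.** Fix $\eta>0$ and $k\ge3$, and cut the line into $k$ cells of mass $1/k$. Each inner cell is bounded, and by (3) $f$ is not almost everywhere constant on it. The constants form a closed subspace of $L^1(J_j)$, so $\inf_\lambda\int_{J_j}|f-\lambda|>0$.

For large $n$, Proposition 1 therefore applies with $\delta=\eta/\sqrt n$, $p_j=1/k$, and $L=[0,\infty)$:

$$\limsup_n\Pr\Big[\sqrt n\sup_\lambda R_{n,M}(\lambda)>8M\eta\Big]\le2k\exp(-\eta^2k/64).$$

Letting $k\to\infty$ shows that $\sqrt n\sup_\lambda R_{n,M}(\lambda)\to0$ in probability. The same holds with $N$ in place of $M$. Since $\mathbf E_{n,N}-\mathbf E_{n,M}=R_{n,N}-R_{n,M}$, the second assertion follows.

Donsker's theorem states that the empirical process of a real sample with continuous distribution function $G$ converges in distribution, in the supremum norm, to $B\circ G$. By (3), the variables $-f(X_i)$ have a continuous distribution function, whose value at $-\lambda$ is $a_\lambda$. Their empirical process at $-\lambda$ is $\sqrt n\,\nu_n(\Gamma(\lambda))$. By (1), $\sqrt n(\mathbf E_{n,M}-\mathbf E)$ thus converges to $\lambda\mapsto B(a_\lambda)$ in the supremum norm. Both processes have continuous paths on $[0,\Lambda]$, which gives the first assertion. ∎

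Under the conditions of Theorem 2, $f$ increases on $(\alpha,x_0)$ and decreases on $(x_0,\beta)$. Put $u_0=F(x_0)$. The next lemma verifies (4) at all levels at once.

**Lemma 2.** *Under the conditions of Theorem 2 there is a constant $\kappa\in(0,1/32]$ with the following property. Let $J$ be an interval on one side of $x_0$, let $p=F(J)$, and let $r$ be the $F$ mass between $x_0$ and the far end of $J$. Then*

$$\int_J|f-\lambda|\,dx\ge\kappa p^2r\qquad\text{for all }\lambda\ge0.$$

*Proof.* We first show that, for some $c\in(0,1]$,

$$|f'(x)|/f(x)^2\ge c\,|F(x)-u_0|\qquad(\alpha<x<\beta).\tag{A.1}$$

Near $x_0$ this follows from $f''(x_0)\ne0$. On compact subsets of $(\alpha,\beta)\setminus\{x_0\}$ it follows from continuity. Near $\beta$, the function $|f'|$ is monotone. If it is nondecreasing, the left side of (A.1) is bounded away from zero because $f$ is bounded. If it is nonincreasing, $f$ is convex there and tends to zero at $\beta$. The triangle under the tangent at $x$, to the right of $x$, then lies under the graph of $f$. Its area is $f(x)^2/(2|f'(x)|)$, which is therefore at most 1. The end $\alpha$ is treated in the same way.

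Put $g=f\circ Q$, so that $(\log g)'=(f'/f^2)\circ Q$. By symmetry let $J$ lie to the right of $x_0$. On the quantile scale it runs from $u_0+r-p$ to $u_0+r$. For $u$ in the first half of this range and $v=u+p/2$, (A.1) gives

$$\log\frac{g(u)}{g(v)}\ge c\int_u^v(w-u_0)\,dw\ge c\,\frac p2\Big(r-\frac{3p}4\Big)\ge\frac{cpr}8.$$

By the triangle inequality and $g(v)\le g(u)$,

$$\Big|1-\frac\lambda{g(u)}\Big|+\Big|1-\frac\lambda{g(v)}\Big|\ge\frac{g(u)-g(v)}{g(u)}\ge1-e^{-cpr/8}\ge\frac{cpr}{16}.$$

Integrating over the first half, we obtain

$$\int_J|f-\lambda|\,dx\ge\int_{u_0+r-p}^{u_0+r}\Big|1-\frac{\lambda}{g(u)}\Big|\,du\ge\frac{cp^2r}{32}.\qquad∎$$

**Proof of Theorem 2.** By (2), it suffices to prove the upper bounds for $R_{n,M}$.

*Part (c).* Let $0<\delta\le\kappa/8$ and $r_0=0$. Define $p_j>0$ and $r_j=r_{j-1}+p_j$ successively by

$$\kappa p_j^2r_j=\delta.$$

Since $r_j$ increases, $p_j$ decreases. Hence $r_j\ge jp_j$ and

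$$p_j\le\Big(\frac{\delta}{\kappa j}\Big)^{1/3}\le\frac12.$$

Cut the line at $x_0$ and at the points $Q(u_0\pm r_j)$ for which $0<u_0\pm r_j<1$. There are finitely many, because $p_j\ge(\delta/\kappa)^{1/2}$ while $r_j\le1$.

The $j$th cell on either side of $x_0$ has mass at most $p_j$. For every cell that occurs we have $r_j<3/2$, so $\delta\le p_j$. All cells except the two outermost have mass exactly $p_j$ and satisfy (4) for every $\lambda$, by Lemma 2. Proposition 1 gives

$$\Pr\Big[\sup_{\lambda\ge0}R_{n,M}(\lambda)>8M\delta\Big]\le4\sum_{j\ge1}\exp\Big(-\frac{\kappa^{1/3}}{64}\,n\delta^{5/3}j^{1/3}\Big).$$

Take $\delta=tn^{-3/5}$, which is admissible for fixed $t$ and large $n$. The right side is then independent of $n$ and tends to zero as $t\to\infty$. This proves (c), and with it the upper bound in (a).

*Part (b).* Choose $\rho>0$ so that $f(x)\ge\lambda_0-\epsilon/2$ whenever $|F(x)-u_0|\le\rho$. For small $p>0$, cut the line at the points $Q(u_0+ip)$ with $i$ an integer and $0<u_0+ip<1$. This gives at most $1/p+2$ cells of mass at most $p$. Each inner cell $J$ has mass $p$ and lies on one side of $x_0$.

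Let $\lambda\le\lambda_0-\epsilon$, and let $r$ be as in Lemma 2. If $r\ge\rho$, that lemma gives $\int_J|f-\lambda|\ge\kappa\rho p^2$. If $r<\rho$, then $f-\lambda\ge\epsilon/2\ge\epsilon f/(2\lambda_0)$ on $J$. The integral is then at least $\epsilon p/(2\lambda_0)$, which exceeds $\kappa\rho p^2$ for small $p$. Thus (4) holds with $\delta=\kappa\rho p^2$.

Take $p^3=64\log n/(\kappa^2\rho^2n)$. The probability in Proposition 1 is at most $2(1/p+2)/n\to0$, and $\delta$ is a constant multiple of $n^{-2/3}\log^{2/3}n$.

*Lower bound in (a).* For disjoint bounded intervals $I_1,I_2,I_3$, ordered from left to right,

$$\mathbf D_{n,M}(\lambda)\ge\min\{H_{n,\lambda}(I_1),\,-H_{n,\lambda}(I_2),\,H_{n,\lambda}(I_3)\}.\tag{A.2}$$

Indeed, any interval $C$ misses $I_1$, misses $I_3$, or contains $I_2$. Replace it by $C\cup I_1$, $C\cup I_3$, or $C\setminus I_2$, respectively. The new set is a union of at most two intervals, and $H_{n,\lambda}$ has increased by at least the right side of (A.2).

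Fix an integer $K$. For a constant $\eta>0$ to be chosen, put

$$h=\eta n^{-1/5},\qquad\sigma=(\lambda_0h/n)^{1/2}=(\lambda_0\eta)^{1/2}n^{-3/5},$$

and let $I_j=(x_0+(j-1)h,\,x_0+jh]$ for $1\le j\le3K$. By (ii), there is a constant $b$ with $|f(x)-\lambda_0|\le b(x-x_0)^2$ near $x_0$. For large $n$ this gives

$$|H_{\lambda_0}(I_j)|\le9bK^2h^3=9bK^2\eta^{5/2}\lambda_0^{-1/2}\,\sigma.$$

Choose $\eta$, depending on $K$, so that the right side is at most $\sigma$.

The vector with components $Z_j=\nu_n(I_j)/\sigma$ is a sum of $n$ independent centered vectors, whose components are bounded by $1/(n\sigma)\to0$. Its covariance matrix tends to the identity, since $F(I_j)\sim\lambda_0h\to0$. By Lindeberg's theorem, the $Z_j$ converge jointly to independent standard normal variables.

If $Z_{3i-2}>2$, $Z_{3i-1}<-2$, and $Z_{3i}>2$ for some $i\le K$, then (A.2) gives $\mathbf D_{n,M}(\lambda_0)\ge\sigma$. With $\Phi$ the standard normal distribution function, it follows that

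$$\limsup_n\Pr\big[n^{3/5}\mathbf D_{n,M}(\lambda_0)<(\lambda_0\eta)^{1/2}\big]\le\big(1-\Phi(-2)^3\big)^K.$$

The right side can be made arbitrarily small by the choice of $K$. ∎

The following remarks only compare our hypotheses with the original ones. They are not used in the proofs above.

**Remark A.1.** Suppose that $x\mapsto F(x)-\lambda x$ has exactly $2m_\lambda\le2M$ local extrema for every $\lambda>0$. This function is strictly monotone between successive extrema and decreases on the two outer pieces. Its closed intervals of increase thus form a set $G_\lambda$ with at most $M$ components, and $\{f>\lambda\}\subset G_\lambda\subset\{f\ge\lambda\}$. The sets $G_\mu$ are therefore nested, and

$$\{f\ge\lambda\}=\bigcap_{0<\mu<\lambda}G_\mu,\qquad\{f>\lambda\}=\bigcup_{\mu>\lambda}G_\mu.$$

A set has more than $M$ components exactly when there are $2M+1$ ordered points lying alternately inside and outside it, starting inside. For either set above, such points would do the same for some $G_\mu$. So both sets have at most $M$ components, and $\{f=\lambda\}$ is a finite union of intervals. These are single points, because there are only finitely many extrema. This proves (3).

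**Remark A.2.** A condition at a finite end $\beta$ cannot be omitted. For large $i$ put $n_i=64^{10i}$ and $\lambda_i=16^{-i}$. On $[\beta-2\cdot4^{-i},\,\beta-4^{-i}]$, let $f$ be linear with slope $-1/n_i$, ending at the value $\lambda_i$. Join these pieces smoothly with negative slopes that are $O(4^{-i})$. Complete $f$ to a continuously differentiable density with compact support and a smooth nondegenerate mode, having no other critical point in $\{f>0\}$. Then $f'$ is trivially monotone for large $|x|$.

Each third of the $i$th piece has $|H_{\lambda_i}|\le1/n_i$ and mass asymptotic to $q_i=64^{-i}/3$. Apply (A.2) and Lindeberg's theorem to the three thirds, as in the proof of (a). With probability bounded away from zero,

$$\mathbf D_{n_i,2}(\lambda_i)\ge(q_i/n_i)^{1/2}=3^{-1/2}n_i^{-11/20}.$$

Since $11/20<3/5$, both (b) and (c) fail for this density, with or without logarithmic factors.
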